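# NEAR-OPTIMAL VALUE-GAP SMOOTHING FOR BILEVEL OPTIMIZATION WITH SUBMODULAR LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel optimization (BLO) with a binary submodular lower level can be approached by smoothing a value-gap penalty and sampling its gradient through submodular function minimization (SFM). The BiGAP method finds an $\varepsilon$-stationary point of the smoothed penalty with $\mathcal O(\varepsilon^{-4})$ SFM calls. With coupled constraints it needs $\mathcal O(\varepsilon^{-6})$ calls and a conditioning hypothesis that excludes kinks of the value functions. For the same criterion, we give a method with $\mathcal O(L^2\varepsilon^{-2}+\sqrt p\,L^2\Delta\varrho^{-1}\varepsilon^{-3})$ calls, where $p$ is the upper-level dimension, $L$ the Lipschitz constant, $\Delta$ the initial gap, and $\varrho$ the smoothing radius. Adding $m$ coupled constraints costs a factor $\widetilde{\mathcal O}(m)$ and requires no conditioning hypothesis. We prove a lower bound on the number of upper-level query points that matches the displayed bound up to logarithms. It holds for all randomized algorithms with exact oracles, already in logarithmic dimension. For a fixed domain, we further reduce the complexity to $\widetilde{\mathcal O}(\varepsilon^{-2p/(p+1)})$ in both settings.

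## 1 INTRODUCTION

In BLO, an upper-level (UL) decision is evaluated through the response of a lower-level (LL) problem. When a continuous design induces a graph cut or a similar labeling, the problem takes the form

$$\min_{x\in\mathcal X}\ \min_{y\in\mathcal Y^\star(x)}f(x,y),\qquad \mathcal Y^\star(x):=\arg\min_{y\in\{0,1\}^d}\{g(x,y):c(x,y)\le0\},\tag{1}$$

with $\mathcal X\subset\mathbb R^p$ and $c(x,y)\in\mathbb R^m$. Anonymous (2027) introduced BiGAP for submodular instances of (1). Write $V_h(x):=\min_y\{h(x,y):c(x,y)\le0\}$. BiGAP works with the penalty and its ball average,

$$p_\gamma:=V_{f+\gamma g}-V_{\gamma g},\qquad p_\gamma^\varrho(x):=\mathbb E_{z\sim\mathrm{Unif}(B(x,\varrho))}\,p_\gamma(z).\tag{2}$$

Its two main theorems count the SFM calls needed for $\mathbb E\|\mathcal G_{\eta,\varrho}(x)\|^2\le\varepsilon^2$, where

$$\mathcal G_{\eta,\varrho}(x):=\eta^{-1}\big(x-\Pi_{\mathcal X}(x-\eta\nabla p_\gamma^\varrho(x))\big).\tag{3}$$

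Three obstacles stand in the way of sharper counts. The first is **T1) discontinuous samples:** the sampled gradient jumps when the LL response switches, so using one perturbation at two nearby iterates does not give the mean-square smoothness that standard variance reduction requires. The second is **T2) unstable dual sensitivities:** with coupled constraints, an almost optimal primal–dual pair can give a wrong derivative. BiGAP avoids this through its Assumption 4, which forces both value functions to be differentiable and thus excludes even $\min\{0,x\}$. The third is **T3) exact information:** SFM returns exact values, so lower bounds for noisy oracles do not apply. We ask:

(Q) *What is the complexity of criterion (3), and do coupled constraints make it harder?*

For $0<\varepsilon\le L$, put $\kappa:=1+\operatorname{diam}(\mathcal X)/\varrho$, $\Lambda:=\log(e\kappa L/\varepsilon)$, and

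$$\mathsf N_1:=\frac{L^2}{\varepsilon^2}+\frac{\sqrt p\,L^2\Delta}{\varrho\,\varepsilon^3},\qquad \mathsf N_2:=\kappa^p\Big(\frac{L^2\Lambda}{\varepsilon^2}\Big)^{p/(p+1)}.\tag{4}$$

We prove the following.

**C1) Cubic complexity.** For $c\equiv0$, $\mathcal O(\mathsf N_1)$ SFM calls suffice (Theorem 1).

**C2) Subquadratic complexity on a fixed domain.** Alternatively, $\mathcal O_p(\mathsf N_2)$ calls suffice (Theorem 2).

**C3) Coupled constraints without conditioning.** Both bounds extend to coupled constraints at a factor $\widetilde{\mathcal O}(m)$, without BiGAP's Assumption 4 (Theorem 3).

**C4) Lower bounds.** Once $p\gtrsim\log(L/\varepsilon)$, every randomized algorithm must query $\widetilde\Omega(\mathsf N_1)$ UL points, throughout a polynomial range of $\Delta$ (Theorem 4). For fixed $p$, the best exponent of $1/\varepsilon$ is $2-\Theta(1/p)$ (Proposition 3).

| Method | $c\equiv0$ | Coupled constraints |
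|---|---|---|
| BiGAP | $\mathcal O(\sqrt p\,\varepsilon^{-4})$ | $\mathcal O(\varepsilon^{-6})$, with conditioning |
| Zeroth-order variance reduction | $\mathcal O(p^{3/2}\varepsilon^{-3})$ | Not analyzed |
| **Theorems 1, 3** | $\mathcal O(\sqrt p\,\varepsilon^{-3})$ | $\widetilde{\mathcal O}(m\sqrt p\,\varepsilon^{-3})$ |
| **Theorems 2, 3** (fixed domain) | $\widetilde{\mathcal O}(\varepsilon^{-2p/(p+1)})$ | $\widetilde{\mathcal O}(m\,\varepsilon^{-2p/(p+1)})$ |
| **Theorem 4** (query points) | $\widetilde\Omega(\sqrt p\,\varepsilon^{-3})$ | $\widetilde\Omega(\sqrt p\,\varepsilon^{-3})$ |

Table 1: Complexity of criterion (3) for fixed $L,\Delta,\varrho$.

**Related work.** The best earlier bound we know for (3) is $\mathcal O(p^{3/2}\varrho^{-1}\varepsilon^{-3})$ function values, due to variance-reduced versions (Chen et al., 2023; Liu et al., 2024; Chen et al., 2025) of the method of Lin et al. (2022). Theorem 1 saves a factor $p$ over this bound, and Theorem 2 lowers its exponent. Goldstein stationarity is a weaker criterion. It admits dimension-free cubic rates (Cutkosky et al., 2023; Buzaglo & Kornowski, 2026), which are tight for zero-respecting methods in high dimension (Kornowski, 2026), and the rate $\widetilde{\mathcal O}(p\varrho^{-1}\varepsilon^{-2})$ (Davis et al., 2022). Theorem 4 shows that neither rate is attainable for (3).

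Our recursion is that of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Its increments are measure-valued derivatives (Pflug, 1996), related to the estimators of Arjevani et al. (2020) and Carmon et al. (2023). Theorem 2 uses control variates and jittered sampling (Bakhvalov, 1959; Beck & Chen, 1987). Random perturbations have been used to regularize discrete solvers (Berthet et al., 2020) and continuous LL problems (Khanduri et al., 2025; Jiang et al., 2026). Primal recovery from cutting planes is classical (see Nemirovski et al., 2010). The lower bound draws on hidden-path constructions (Vavasis, 1993; Bubeck & Mikulincer, 2020) and zero-chains (Carmon et al., 2020; Arjevani et al., 2023). A recursive construction for smooth problems in fixed dimension appears in arXiv:2612.42959.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $B(x,\varrho)$ is a closed ball, $\mathcal X^\varrho:=\mathcal X+B(0,\varrho)$, and $N_{\mathcal X}$ is the normal cone. A superscript $\varrho$ on a function denotes its ball average, so $\nabla F^\varrho=(\nabla F)^\varrho$ for Lipschitz $F$. The unit ball of $\mathbb R^p$ has volume $\omega_p$, with $\omega_0=1$, and $\vartheta_p:=\omega_{p-1}/\omega_p$. Constants in $\mathcal O_p$ depend only on $p$, and a tilde hides logarithms.

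## 2 THE SMOOTHED PENALTY AND ITS ORACLES

Section 2.1 fixes the setting. Section 2.2 introduces the oracle and the smoothing identity used by our methods.

### 2.1 Assumptions and Stationarity

Fix $\gamma,\varrho>0$. The next two assumptions follow from BiGAP's Assumptions 1 and 2 for its admissible $\gamma$ and $\varrho$.

**Assumption 1** (Regularity). *The set $\mathcal X$ is nonempty, compact, and convex. All branches $f(\cdot,y)$, $g(\cdot,y)$, $c(\cdot,y)$ are $C^1$ on an open set containing $\mathcal X^\varrho$.*

**Assumption 2** (Submodularity). *For $x\in\mathcal X^\varrho$, the functions $g(x,\cdot)$, $(f+\gamma g)(x,\cdot)$, and all $c_j(x,\cdot)$ are submodular.*

When $c\equiv0$, let $L$ be a Lipschitz constant of $p_\gamma$ on $\mathcal X^\varrho$. Section 4 defines $L$ for coupled constraints. Set $H:=\sqrt pL/\varrho$, and let $\Delta>0$ bound $p_\gamma^\varrho(x^0)-\min_{\mathcal X}p_\gamma^\varrho$. In BiGAP's notation, one may take $L=L_\gamma$ and $\Delta=\Delta_{\gamma,0}+\varrho L_\gamma$.

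Our upper bounds control the residual

$$\mathcal R(x):=\operatorname{dist}\big(-\nabla p_\gamma^\varrho(x),N_{\mathcal X}(x)\big).$$

Since $\Pi_{\mathcal X}(x+\eta v)=x$ for $v\in N_{\mathcal X}(x)$, nonexpansiveness gives $\|\mathcal G_{\eta,\varrho}(x)\|\le\mathcal R(x)$ for every $\eta>0$. Moreover, $\nabla p_\gamma^\varrho(x)$ is a radius-$\varrho$ Goldstein subgradient of $p_\gamma$ (Lin et al., 2022), so BiGAP's Goldstein guarantee also follows.

### 2.2 Approximate Oracles and Boundary Sampling

**Definition 1** ($\alpha$-oracle). An $\alpha$-oracle is a randomized routine for which there is an $L$-Lipschitz function $P$ on $\mathcal X^\varrho$ with $|P-p_\gamma|\le\alpha L\varrho$ and the following property. At almost every $z\in\mathcal X^\varrho$, a call with fresh randomness returns $(\widehat P(z),\widehat G(z))$ satisfying

$$|\widehat P(z)-P(z)|\le\alpha L\varrho,\qquad\|\widehat G(z)\|\le L,\qquad\|\mathbb E\widehat G(z)-\nabla P(z)\|\le\alpha L.$$

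For $c\equiv0$, two SFM calls give a $0$-oracle (Anonymous, 2027, Proposition 3). Indeed, each $V_h$ is differentiable almost everywhere, and at such a point every minimizing branch has gradient $\nabla V_h$.

For distinct $x,x'\in\mathcal X$, write $x'-x=se$ with $s>0$ and $\|e\|=1$. Draw $w$ uniformly from the radius-$\varrho$ ball of $e^\perp$, and independently draw $t\sim\mathrm{Unif}[0,s]$. We call

$$z_\pm:=x+w+\big(t\pm\sqrt{\varrho^2-\|w\|^2}\big)e$$

a *boundary pair* for $(x,x')$.

**Proposition 1** (Smoothing identities). *The points $z_\pm$ have densities supported in $\mathcal X^\varrho$, and $\vartheta_p\le\sqrt p/2$. Moreover:*

*(i) Every bounded measurable field $\Psi$ on $\mathcal X^\varrho$ satisfies*

$$\Psi^\varrho(x')-\Psi^\varrho(x)=\frac{\vartheta_p\|x'-x\|}{\varrho}\,\mathbb E[\Psi(z_+)-\Psi(z_-)].\tag{5}$$

*In particular, $\nabla p_\gamma^\varrho$ is $H$-Lipschitz on $\mathcal X$.*

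*(ii) Every Lipschitz $F$ on $\mathcal X^\varrho$ satisfies $\|\nabla F^\varrho\|\le\sqrt p\,\varrho^{-1}\sup|F|$ on $\mathcal X$.*

The proof is in Appendix A.1. Identity (5) resolves **T1**: each sample is proportional to the step length, whether or not $\Psi$ is continuous.

## 3 FASTER DESCENT FOR $c\equiv0$

Algorithm 1 refreshes its gradient estimate every $q$ steps and tracks it by (5) in between. We state it for any $\alpha$-oracle so that Section 4 can reuse it.

> **Algorithm 1** Boundary-sampling descent
>
> **Require:** $x^0\in\mathcal X$, period $q$, horizon $T$.
>
> For $t=0,\dots,T-1$:
> 1. If $q$ divides $t$, let $G^t$ be the average of $\widehat G$ at $q^2$ independent uniform points of $B(x^t,\varrho)$.
> 2. Otherwise, draw $q$ independent boundary pairs $z^j_\pm$ for $(x^{t-1},x^t)$ and set
> $$G^t:=G^{t-1}+\frac{\vartheta_p\|x^t-x^{t-1}\|}{q\varrho}\sum_{j=1}^q\big(\widehat G(z^j_+)-\widehat G(z^j_-)\big).$$
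> The increment is zero if $x^t=x^{t-1}$.
> 3. Set $x^{t+1}:=\Pi_{\mathcal X}(x^t-G^t/(4H))$.
>
> **Ensure:** $x^{\rm out}$, uniform among $x^1,\dots,x^T$.

**Convergence analysis.** Identity (5) applies to the mean field of the oracle, so oracle bias does not accumulate between refreshes.

**Theorem 1** (Convergence of Algorithm 1). *Suppose Assumptions 1 and 2 hold. Take $q=\lceil11L/\varepsilon\rceil$, $T=\lceil H\Delta q^2/(2L^2)\rceil$, and an $\alpha$-oracle with $\alpha\le1/(2\sqrt p\,q)$. Then $\mathbb E\,\mathcal R(x^{\rm out})^2\le\varepsilon^2$ after at most $q^2+3qT=\mathcal O(\mathsf N_1)$ oracle calls. For $c\equiv0$, this is $\mathcal O(\mathsf N_1)$ SFM calls.*

The proof is in Appendix A.2. The bound improves BiGAP's Theorem 1 by a factor of order $L/\varepsilon$, with no additional assumption. For small $p$, it can be cheaper to estimate the whole gradient field once.

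**Theorem 2** (Fixed domain). *Suppose Assumptions 1 and 2 hold. There is a constant $c_p>0$ such that, given an $\alpha$-oracle with $\alpha\le c_p\varepsilon/(L\Lambda)$, one can attain $\mathbb E\,\mathcal R(x^{\rm out})^2\le\varepsilon^2$ with $\mathcal O_p(\mathsf N_2)$ nonadaptive oracle calls.*

Appendix A.3 gives the method and the proof. BiGAP's experiments have $p=2$ and $p=3$, where the exponents of $1/\varepsilon$ become $4/3$ and $3/2$. The factor $\kappa^p$ limits this method to small $p$.

## 4 EXTENSION: COUPLED LL CONSTRAINTS

We now address **T2**. Let $d,m\ge1$ and $h\in\{f+\gamma g,\gamma g\}$.

**Assumption 3** (Bounded exact multipliers). *For each $h$ there is $r_h\ge0$ such that, for all $x\in\mathcal X^\varrho$,*

$$V_h(x)=\max_{\theta\in[0,1]^m}\min_{y\in\{0,1\}^d}\ell_h(x,y,\theta),\qquad\ell_h(x,y,\theta):=h(x,y)+r_h\theta^\top c(x,y).$$

This follows from BiGAP's Assumption 3 by its Proposition 4. Let $L_h$ bound $\|\nabla_x\ell_h\|$ over these $x,y,\theta$, and set

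$$L:=L_{f+\gamma g}+L_{\gamma g},\qquad C:=\max_hr_h\sup\|c\|_\infty,\qquad M:=(d+m)\Big(1+\frac{C}{L\varrho}\Big).$$

Algorithm 2 adds a small random linear term on both the primal and the dual side. This makes the set of approximate saddle points small in expectation. Submodularity then allows us to recover the derivative from the primal marginals alone.

> **Algorithm 2** Perturbed dual solve
>
> **Require:** objective $h$, point $z$, perturbation size $\tau$, budget $K$.
> 1. Draw $(\zeta,b)\sim\mathrm{Unif}[0,\tau]^{d+m}$. Put $A_y(\theta):=\ell_h(z,y,\theta)+\zeta^\top y+b^\top\theta$.
> 2. Run $K$ center-of-gravity steps to maximize $\psi(\theta):=\min_yA_y(\theta)$ over $[0,1]^m$. Each step is one SFM call. Let $y^1,\dots,y^K$ be the returned labels and $\widehat\theta$ the best query.
> 3. Find a probability vector $a$ minimizing $\max_\theta\sum_ka_kA_{y^k}(\theta)$, by linear programming. Put $\widehat u:=\sum_ka_ky^k$.
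> 4. Draw $s\sim\mathrm{Unif}[0,1]$ and set $y:=\mathbf 1\{\widehat u>s\}$ coordinatewise.
>
> **Ensure:** $\psi(\widehat\theta)$ and $\nabla_x\ell_h(z,y,\widehat\theta)$.

**Proposition 2** (Oracle without conditioning). *Suppose Assumptions 1–3 hold and $0<\alpha\le1$. For $\tau=\alpha L\varrho/(3(d+m))$ and a suitable $K=\mathcal O(m\log(M/\alpha))$, the output for $f+\gamma g$ minus the output for $\gamma g$ is an $\alpha$-oracle.*

The proof is in Appendix B. Substituting the accuracies required by Theorems 1 and 2 gives the following.

**Theorem 3** (Coupled constraints). *Under Assumptions 1–3, one can attain $\mathbb E\,\mathcal R(x^{\rm out})^2\le\varepsilon^2$ with either*

$$\mathcal O\big(m\,\mathsf N_1\log(pML/\varepsilon)\big)\qquad\text{or}\qquad\mathcal O_p\big(m\,\mathsf N_2\log(\kappa ML/\varepsilon)\big)$$

*SFM calls. These calls use $\mathcal O(\mathsf N_1)$ and $\mathcal O_p(\mathsf N_2)$ UL points, respectively.*

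Compared with BiGAP's Theorem 2, the exponent drops from $6$ to $3$, or to $2p/(p+1)$ on a fixed domain. Response switches and degenerate multipliers are allowed.

## 5 LOWER BOUNDS

An SFM call can be simulated by function evaluations, so a lower bound must also account for other access to the data. We charge once per UL point.

**Definition 2** (Probe). A probe at $z$ reveals the germs at $z$ of $f(\cdot,y)$, $g(\cdot,y)$, and $c(\cdot,y)$ for all labels $y$.

One probe supplies all derivatives and any number of SFM calls at $z$. BiGAP and our methods call SFM at every point they probe, so for such methods a probe bound is also an SFM bound.

**Theorem 4** (Near-optimality). *For each integer $b\ge1$ there are $C_b,c_b>0$ with the following property. Suppose*

$$N:=L/\varepsilon\ge C_b,\qquad p\ge C_b\log N,\qquad1\le\frac{\sqrt p\,\Delta}{\varrho L}\le N^b.$$

*There is a box $\mathcal X$ such that every randomized algorithm making at most $c_b\mathsf N_1/\log^{18}N$ probes has an instance on which its output $x^{\rm out}\in\mathcal X$ satisfies*

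$$\mathbb P\big(\|\mathcal G_{\eta,\varrho}(x^{\rm out})\|\ge2\varepsilon\big)\ge\tfrac34\qquad\text{for all }0<\eta\le\frac{\varrho}{8\sqrt p\,\varepsilon}.$$

*The instance has $c\equiv0$, satisfies Assumptions 1 and 2, and has Lipschitz constant at most $L$ and gap at most $\Delta$ from every starting point.*

The proof is in Appendices C.1 and C.2. The range of $\eta$ includes $1/(2H)$, and an inactive constraint $c\equiv-1$ gives the same result in the coupled setting. To overcome **T3**, we build noise into the objective itself. Ball averaging removes this noise, but it masks the descent direction in any single probe. Remark 1 extends the bound to algorithms that evaluate returned branches everywhere for free.

**Proposition 3** (Fixed dimension). *Let $p\ge2$, $\mathcal X=B(0,\varrho)$, and $0<\eta\le\varrho/L$. For $\varepsilon/L$ small enough in terms of $p$, guaranteeing $\mathbb E\|\mathcal G_{\eta,\varrho}(x^{\rm out})\|^2\le\varepsilon^2$ requires $\Omega_p((L/\varepsilon)^{2(p-1)/(p+1)})$ probes.*

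The proof is in Appendix C.3.

## 6 CONCLUSIONS AND FUTURE WORK

In the regime of Theorem 4, the probe complexity of the BiGAP criterion is $\widetilde\Theta(\mathsf N_1)$, with or without coupled constraints. Each probe needs two SFM calls in the unconstrained case and $\widetilde{\mathcal O}(m)$ in the coupled case. We have not shown that the factor $m$ is necessary. For fixed $p\ge2$, we locate the optimal exponent only between $2-4/(p+1)$ and $2-2/(p+1)$. Exact duality remains an assumption, and we have not evaluated the methods numerically.

## A PROOFS FOR THE SMOOTHING IDENTITIES AND DESCENT METHODS

### A.1 Proof of Proposition 1

The points $z_\pm$ lie at distance $\varrho$ from $x+te\in\mathcal X$. The maps $(w,t)\mapsto z_\pm$ preserve volume, so both points have densities. For $u$ uniform on the unit sphere, projection of the two hemispheres gives $p\,\omega_p\mathbb E|u_1|=2\omega_{p-1}$. Since $\mathbb E|u_1|\le p^{-1/2}$, we get $\vartheta_p\le\sqrt p/2$.

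(i) Put $a=\sqrt{\varrho^2-\|w\|^2}$. On the line $x+w+\mathbb Re$, the balls around $x$ and $x'$ cut out the parameter intervals $[-a,a]$ and $[s-a,s+a]$. We have

$$\int_{s-a}^{s+a}-\int_{-a}^{a}=\int_a^{a+s}-\int_{-a}^{-a+s}.$$

Integrating over $w$ and dividing by $\omega_p\varrho^p$ gives (5). Taking $\Psi=\nabla p_\gamma$ gives the Lipschitz constant $2L\vartheta_p/\varrho\le H$.

(ii) The divergence theorem gives

$$\nabla F^\varrho(x)=\frac p\varrho\,\mathbb E[F(x+\varrho u)u].\tag{6}$$

Pair this with a unit vector and use $\mathbb E|u_1|\le p^{-1/2}$. □

### A.2 Proof of Theorem 1

**Lemma 1** (Inexact projected descent). *Let $x^{t+1}=\Pi_{\mathcal X}(x^t-G^t/(4H))$ for arbitrary square-integrable directions $G^t$. Define*

$$S^2:=\frac{H^2}T\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2,\qquad E^2:=\frac1T\sum_{t<T}\mathbb E\|G^t-\nabla p_\gamma^\varrho(x^t)\|^2.$$

*Then $\frac72S^2\le H\Delta/T+ES$. If $x^{\rm out}$ is uniform among $x^1,\dots,x^T$, then $(\mathbb E\,\mathcal R(x^{\rm out})^2)^{1/2}\le5S+E$.*

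*Proof.* Write $\delta^t=x^{t+1}-x^t$ and $e^t=G^t-\nabla p_\gamma^\varrho(x^t)$. The projection satisfies $-G^t-4H\delta^t\in N_{\mathcal X}(x^{t+1})$, so $\langle G^t,\delta^t\rangle\le-4H\|\delta^t\|^2$. By smoothness,

$$p_\gamma^\varrho(x^{t+1})\le p_\gamma^\varrho(x^t)-\tfrac72H\|\delta^t\|^2+\|e^t\|\|\delta^t\|.$$

Summation and Cauchy–Schwarz give the first claim. The same normal vector gives $\mathcal R(x^{t+1})\le5H\|\delta^t\|+\|e^t\|$. Minkowski's inequality then gives the second. □

*Proof of Theorem 1.* Let $\Psi(z):=\mathbb E\widehat G(z)$. Definition 1 and Proposition 1(ii), applied to $P-p_\gamma$, give

$$\|\Psi^\varrho-\nabla p_\gamma^\varrho\|\le(1+\sqrt p)\alpha L\le L/q.$$

At a refresh, $G^t-\Psi^\varrho(x^t)$ has second moment at most $L^2/q^2$. Between refreshes, its increments have conditional mean zero by (5). Their conditional second moments are at most $H^2\|x^t-x^{t-1}\|^2/q$. These increments are orthogonal, and each affects at most $q$ estimates. Therefore

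$$\frac1T\sum_{t<T}\mathbb E\|G^t-\Psi^\varrho(x^t)\|^2\le\frac{L^2}{q^2}+S^2,$$

and $E\le S+2L/q$.

Since $H\Delta/T\le2L^2/q^2$, Lemma 1 gives $\frac52S^2\le2L^2/q^2+2SL/q$. Hence $S\le3L/(2q)$ and $5S+E\le11L/q\le\varepsilon$. The number of calls is at most $\lceil T/q\rceil q^2+2qT\le q^2+3qT$. □

### A.3 Proof of Theorem 2

Rescale so that $L=\varrho=1$. Put $\lambda:=\varepsilon/15$ and $s:=c_p'(\varepsilon^2/\Lambda)^{1/(p+1)}$, with $c_p'\in(0,1)$ sufficiently small. A small enough $c_p$ ensures $\alpha\le\min\{s,\lambda/(3p)\}$.

**Queries.** Intersect a cubic grid of side $s$ with $\mathcal X^1$. This gives $\mathcal O_p((\kappa/s)^p)=\mathcal O_p(\mathsf N_2)$ cells $D$ of positive volume $|D|$. Query two independent uniform points $z_D,z_D'$ in each cell. Write $(\widehat P_D,\widehat G_D)$ for the output at $z_D$, and put $a_D:=\widehat P(z_D')$.

**Estimator.** Let $k(z):=\min\{1,(1-\|z\|)_+/s\}$ and $j:=\mathbf 1_{B(0,1)}-k$. Both $j$ and $\nabla k$ vanish outside the shell $1-s\le\|z\|\le1$. Also $|j|\le1$ and $\|\nabla k\|\le1/s$. Integration by parts gives

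$$\omega_p\nabla P^1(x)=\int\big[j(z-x)\nabla P(z)-P(z)\nabla k(z-x)\big]\,dz.$$

Accordingly, define

$$\widehat\Phi(x):=\frac1{\omega_p}\sum_D\Big(|D|\big[j(z_D-x)\widehat G_D-(\widehat P_D-a_D)\nabla k(z_D-x)\big]-a_D\int_D\nabla k(z-x)\,dz\Big).$$

The remaining integrals are purely geometric and need no oracle calls.

**Error.** Fix $x\in\mathcal X$ and condition on all $a_D$. They cancel in the expectation. The shell has volume at most $ps\,\omega_p$, so

$$\|\mathbb E\widehat\Phi(x)-\nabla p_\gamma^1(x)\|\le ps(\alpha+\alpha/s)+\sqrt p\,\alpha\le\lambda.$$

We have $|\widehat P_D-a_D|\le(\sqrt p+2)s$. Thus the random parts of the summands are independent and have norm $\mathcal O_p(s^p)$. Only $\mathcal O_p(s^{1-p})$ cells meet the shell around $x$. Coordinatewise Hoeffding bounds give

$$\mathbb P\big(\|\widehat\Phi(x)-\mathbb E\widehat\Phi(x)\|>\lambda\big)\le2p\exp\big(-\Omega_p(\lambda^2s^{-p-1})\big).$$

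Take a $(\lambda/H)$-net of $\mathcal X$ with $\mathcal O_p((\kappa/\varepsilon)^p)$ points. By the choice of $s$, with probability at least $1-\varepsilon^2/2$ the deviation is at most $\lambda$ at every net point.

**Descent.** Run the iteration of Lemma 1 for $T=\lceil H\Delta/\lambda^2\rceil$ steps, with $G^t$ equal to $\widehat\Phi$ at the net point nearest $x^t$. This uses no further calls. For any samples in the event above, $E\le3\lambda$, so $S\le1.2\lambda$ and $5S+E\le9\lambda$. Since $\mathcal R\le1$ everywhere, $\mathbb E\,\mathcal R(x^{\rm out})^2\le81\lambda^2+\varepsilon^2/2\le\varepsilon^2$. □

## B PROOFS FOR THE CONSTRAINED METHOD

**Setup.** Fix $h$ and $z\in\operatorname{int}\mathcal X^\varrho$. The boundary of $\mathcal X^\varrho$ is null and can be ignored. For $u\in[0,1]^d$ and $\theta\in[0,1]^m$, define

$$\mathcal L(z,u,\theta):=\int_0^1\ell_h(z,\mathbf 1\{u>s\},\theta)\,ds+\zeta^\top u+b^\top\theta.$$

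This is the Lovász extension of the submodular function $y\mapsto A_y(\theta)$. It is convex in $u$, agrees with $A_y(\theta)$ at binary points, and has minimum $\psi(\theta)$ (Lovász, 1983). It is affine in $\theta$. Hence it has saddle points, with value $W(z,\zeta,b)$, for all $(\zeta,b)\in\mathbb R^{d+m}$. Call $(u,\theta)$ a *$\xi$-saddle* if

$$\max_{\theta'}\mathcal L(z,u,\theta')-\min_{u'}\mathcal L(z,u',\theta)\le\xi.$$

### B.1 Stability of Approximate Saddles

**Lemma 2.** *For $(\zeta,b)\sim\mathrm{Unif}[0,\tau]^{d+m}$ and $\xi>0$, the set of $\xi$-saddles has expected $\ell_1$-diameter at most $4(d+m)\sqrt{\xi/\tau}$. In particular, the exact saddle is almost surely unique.*

*Proof.* Fix all perturbation coordinates except $b_j=t$, and write $w(t)$ for the value $W$. The max–min formula shows that $w$ is convex with slopes in $[0,1]$. Let $w'$ be its right derivative. Every $\xi$-saddle at $t$ satisfies

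$$w(t')\ge w(t)-\xi+\theta_j(t'-t)\qquad\text{for all }t'.$$

Taking $t'=t\pm s$ with $s>0$ gives

$$w'(t-s)-\xi/s\le\theta_j\le w'(t+s)+\xi/s.$$

Furthermore,

$$\int_0^\tau[w'(t+s)-w'(t-s)]\,dt=[w(\tau+s)-w(\tau-s)]-[w(s)-w(-s)]\le2s.$$

The range of $\theta_j$ therefore has expected length at most $2s/\tau+2\xi/s$. This equals $4\sqrt{\xi/\tau}$ for $s=\sqrt{\xi\tau}$.

As a function $w$ of $\zeta_i=t$, the value is concave with slopes in $[0,1]$, by the min–max formula. Every $\xi$-saddle satisfies $w(t')\le w(t)+\xi+u_i(t'-t)$. The same calculation bounds the range of $u_i$. Sum over all coordinates, and let $\xi\downarrow0$ for uniqueness. □

### B.2 Proof of Proposition 2

**The algorithm finds an approximate saddle.** Set $\xi:=\tau\alpha^2/(64(d+m)^2)$. For a concave function with oscillation at most $B$ on $[0,1]^m$, the best of $K$ center-of-gravity queries is within $B(1-1/e)^{K/m}$ of the maximum (Bubeck, 2015, Theorem 2.1). A zero supergradient ends the run with an exact maximizer.

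The run in Algorithm 2 is also a valid run on $\psi_K:=\min_kA_{y^k}$, because the returned values and supergradients are valid for both functions. The oscillation of $\psi_K$ is at most $m(C+\tau)$. Hence $K=\mathcal O(m\log(M/\alpha))$ gives $\max\psi_K\le\psi(\widehat\theta)+\xi$. Convexity in $u$ and the minimax theorem give

$$\max_\theta\mathcal L(z,\widehat u,\theta)\le\max_\theta\sum_ka_kA_{y^k}(\theta)=\max\psi_K\le\min_u\mathcal L(z,u,\widehat\theta)+\xi.$$

Thus $(\widehat u,\widehat\theta)$ is a $\xi$-saddle.

**The averaged value is differentiable.** Let $\Gamma:=\nabla_z\mathcal L$, so $\|\Gamma\|\le L_h$. Then $W$ is $L_h$-Lipschitz in $z$. Suppose the saddle $(u^\star,\theta^\star)$ at $z$ is unique. By compactness, any saddles $(u',\theta')$ at $z'\to z$ converge to it. The saddle inequalities give

$$\mathcal L(z',u',\theta^\star)-\mathcal L(z,u',\theta^\star)\le W(z')-W(z)\le\mathcal L(z',u^\star,\theta')-\mathcal L(z,u^\star,\theta').$$

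By continuity of $\Gamma$, both outer expressions equal $\langle\Gamma(z,u^\star,\theta^\star),z'-z\rangle+o(\|z'-z\|)$. Lemma 2 and dominated convergence now show that $\widetilde V_h:=\mathbb E_{\zeta,b}W$ has gradient $\mathbb E\,\Gamma(z,u^\star,\theta^\star)$ at $z$.

**Bias.** Changing $u_i$ by $\delta$ changes the threshold label on a set of measure at most $|\delta|$. Also, $\Gamma$ is affine in $\theta_j$ and has norm at most $L_h$ at both endpoints. Hence $\Gamma$ is $2L_h$-Lipschitz in $(u,\theta)$ for the $\ell_1$-norm. Given $(\zeta,b)$, the returned vector has mean $\Gamma(z,\widehat u,\widehat\theta)$. By Lemma 2, its bias relative to $\nabla\widetilde V_h(z)$ is at most

$$8L_h(d+m)\sqrt{\xi/\tau}=\alpha L_h.$$

Its norm is at most $L_h$.

**Values.** The function $P:=\widetilde V_{f+\gamma g}-\widetilde V_{\gamma g}$ is $L$-Lipschitz. Assumption 3 gives $0\le W-V_h\le(d+m)\tau$, and $W-\xi\le\psi(\widehat\theta)\le W$. Hence $|P-p_\gamma|\le(d+m)\tau$ and $|\widehat P-P|\le2(d+m)\tau+\xi\le\alpha L\varrho$. All conditions of Definition 1 hold. □

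## C PROOFS OF THE LOWER BOUNDS

Taking $g\equiv0$, $c\equiv0$, and $f(x,y)=F(x)$ gives $p_\gamma=F$. It therefore suffices to construct smooth functions $F$. Symbols introduced in this appendix are local to it.

### C.1 A Recursive Family with Hidden Keys

Fix integers $k,T\ge2$. Set

$$W_j:=100k^2(5T)^j,\qquad K_j:=100^j,\qquad U_j:=[-W_j/k,W_j/k]^k.$$

Define boxes with integer endpoints by

$$Q_0:=U_0,\qquad Q_j:=[0,3W_j]\times Q_{j-1}\times Q_{j-1}\times U_j.$$

Their dimensions are $n_j=\mathcal O_j(k)$. Let $Q_j^+:=Q_j+[-k,k]^{n_j}$. Write $[s]_u^v$ for $(s-u)/(v-u)$ clipped to $[0,1]$.

A *lock of level $j$* is a function $Z$ on $Q_j^+$ with a *key* $\sigma\in\{\pm1\}^k$. If $u$ denotes the last $k$ coordinates of $z$, its *alignment* is $a(z):=\langle\sigma,u\rangle/W_j$. On $Q_j^+$ we have $|u_l|\le2W_j/k$.

At level $0$, let $Z(u):=-\langle\sigma,u\rangle$.

At level $j\ge1$, write $z=(t,z^0,z^1,u)$ and $W:=W_{j-1}$. Take $T$ locks $Z_1,\dots,Z_T$ of level $j-1$, called the *children*. Child $i$ and its alignment $a_i$ are evaluated at $z^{i\bmod2}$. Put $Z_0:=0$ and $a_0:=1$, and define the gates

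$$\chi_i:=[a_i]_{0.6}^{0.8},\qquad\widetilde\chi_i:=[a_i]_{0.25}^{0.5}.$$

For $1\le i\le T$, *window $i$* consists of those $t$ with $\tau:=t/W-5(i-1)\in[0,5)$. In this window, set

$$X:=(1-[\tau]_2^3)\chi_{i-1}+[\tau]_2^3\chi_i,\qquad Y:=([\tau]_0^1-[\tau]_4^5)\max\{\widetilde\chi_{i-1},\widetilde\chi_i\}(Z_{i-1}+Z_i).$$

For $t<0$, set $X:=1$ and $Y:=0$. For $t\ge W_j$, set $X:=\chi_T$ and $Y:=-[t/W_j]_1^2\,\widetilde\chi_T\langle\sigma,u\rangle$. The formulas agree at the interfaces. Finally, define

$$Z:=K_j\big(t-(2t+W)X\big)+Y.\tag{7}$$

A *descent move* at $z\in Q_j$ is a signed coordinate vector $e$ such that $z+e\in Q_j$ and $Z$ decreases at rate at least $1$ in direction $e$ throughout the cube $z+[-k,k]^{n_j}$.

**Lemma 3** (Geometry). *For every choice of keys:*

*(i) On $Q_j^+$, $|Z|\le4K_jW_j$, and $Z$ is $\mathcal O_j(T)$-Lipschitz in each coordinate.*

*(ii) $Z$ depends on $u$ only through $a$, and is nonincreasing in $a$.*

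*(iii) Every $z\in Q_j$ with $a(z)\le0.9$ has a descent move that does not decrease $a$.*

*Proof.* Part (ii) is immediate from the formulas. If $a(z)\le0.9$, then $\sum_l(W_j/k-\sigma_lu_l)\ge0.1W_j\ge k$. Some coordinate $u_l$ can therefore move one unit in direction $\sigma_l$ within the box. Call this a *key move*. It increases $a$ at rate $1/W_j$. This settles level $0$, and we continue by induction.

For (i), we have $|t-(2t+W)X|\le3.3W_j$ and $|Y|\le\max\{8K_{j-1}W,2W_j\}$. These give the amplitude bound. The gates and time ramps have slopes $\mathcal O(1/W)$ and multiply quantities of size $\mathcal O_j(TW)$. This gives the Lipschitz bound. We also record that, almost everywhere,

$$|\partial_tY|\le8K_{j-1}=0.08K_j.$$

For (iii), "locally" means throughout $z+[-k,k]^{n_j}$. Locally, $t/W$ and all alignments differ from their values at $z$ by at most $0.01$, and each $\chi_i$ by at most $0.05$. Also $2t+W>0$.

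*Case 1: $t$ lies in window $i$ with $\tau\in[1.5,3.5]$.* Locally, $Y$ does not depend on $t$.

- If $\max\{a_{i-1},a_i\}\le0.55$, then $X=0$ locally. Decreasing $t$ is a descent move.
- If $\min\{a_{i-1},a_i\}>0.9$, then $X=1$ locally. Increasing $t$ is a descent move.
- Otherwise, $Y=Z_{i-1}+Z_i$ locally, and one of these children has alignment at most $0.9$. Its index is not $0$, since $a_0=1$. Its descent move leaves the other child unchanged and does not decrease $X$. It is therefore a descent move for (7).

*Case 2: all other $t$.* Locally $X=\chi_i$ for a single $i\in\{0,\dots,T\}$, so $\partial_tZ=K_j(1-2\chi_i)+\partial_tY$.

- If $\chi_i(z)\le1/4$, then $i\ge1$, $t\ge1$, and locally $\partial_tZ\ge0.32K_j$. Decrease $t$.
- If $1/4<\chi_i(z)<3/4$, then $i\ge1$ and $a_i\in(0.65,0.75)$. A key move of child $i$ decreases the first term of (7) at rate $5K_j(2t+W)/W\ge1$. Locally $\widetilde\chi_i=1$, and the neighboring children use the other block. By (ii), $Y$ does not increase.
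- If $\chi_i(z)\ge3/4$, then locally $\partial_tZ\le-0.32K_j$. Increase $t$ if $t\le3W_j-1$. Otherwise $Y=-\langle\sigma,u\rangle$ locally, and a key move of the lock itself is a descent move.

Only the last move changes $a$, and it increases $a$. □

A level-$J$ lock is a tree with $T^J$ leaves and at most $2T^J$ nodes. Order the nodes by listing the children's subtrees in order and then the parent. Each node $v$ has a key and an alignment $a_v$ on a fixed block of coordinates. A point $z$ *opens* $v$ if $a_v(z)>1/4$. A leaf $v$ is *active* at $z$ if, at each of its ancestors, the coordinate $t$ lies in the window of the child leading to $v$. At most one leaf is active at any point.

**Lemma 4** (Dependence on keys). *For every leaf $v$ there is a function $Z^{<v}$, determined by the keys preceding $v$, with the following property. If $z\in Q_J^+$ opens no node $v'\ge v$, then*

$$|Z(z)-Z^{<v}(z)|\le2W_0\,\mathbf 1\{v\text{ is active at }z\}.$$

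*Proof.* At level $0$, take $Z^{<v}=0$. At a higher level, suppose $v$ lies in the subtree of child $i$. Define $Z^{<v}$ by (7), with the gates of children $i,\dots,T$ set to zero and $Z_i$ replaced by $Z_i^{<v}$. Then $X=Y=0$ after window $i$, so only keys preceding $v$ occur.

At the given $z$, those gates do vanish. Thus $Z-Z^{<v}$ is zero outside window $i$. Inside that window, it equals $Z_i-Z_i^{<v}$ times a factor in $[0,1]$. Induction completes the proof. □

### C.2 Proof of Theorem 4

**Parameters.** Constants may depend on $b$, and $o(1)$ refers to $N\to\infty$, uniformly in the other parameters. Let $\Theta:=\sqrt p\,\Delta/(\varrho\varepsilon)\in[N,N^{b+1}]$, and set

$$J:=2b+2,\quad k:=\lceil128(2b+5)\log N\rceil,\quad T:=\lfloor(\Theta/k^3)^{1/J}\rfloor,\quad A:=\frac N{k^5},\quad\delta:=\frac\varrho{4\sqrt p}.$$

For large $C_b$, we have $2\le T\le\sqrt N$, $T^J\ge2^{-J}\Theta/k^3$, and $k\le n:=n_J\le p$. Write $Q=Q_J$ and $Q^+=Q_J^+$.

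Draw all keys of a level-$J$ lock $Z$ independently and uniformly. On $\mathcal V:=Q^+\cap\mathbb Z^n$, define the table

$$\xi_i:=Z(i)+A\zeta_i,$$

where the $\zeta_i$ are independent standard Gaussians. Extend tables from $\mathcal V$ to $\mathbb Z^n$ by projection onto $Q^+$. Since $\log|\mathcal V|=\mathcal O(k^2)$, with probability $1-o(1)$ we have

$$\max_i|\zeta_i|=\mathcal O(k).\tag{8}$$

**Step 1: a smooth local interpolant.** Use the standard Freudenthal interpolation

$$I\xi(z):=\int_0^1\xi_{\lfloor z+s\mathbf 1\rfloor}\,ds=\sum_i\lambda_i(z)\xi_i.$$

At each $z$, at most $n+1$ weights are positive, and their indices are vertices of one unit cube containing $z$. Each weight is $1$-Lipschitz in each coordinate. Almost everywhere, $\partial_lI\xi(z)=\xi_{i+e_l}-\xi_i$ for an edge of that cube determined by $z$ and $l$.

For small $\theta>0$, mollify $(\lambda_i-\theta)_+$ with a smooth kernel supported in the $\ell_1$-ball of radius $\theta/2$. The result is within $2\theta$ of $\lambda_i$ and is supported in $\{\lambda_i\ge\theta/2\}$. Divide these functions by their sum, which is at least $1/2$, to obtain a smooth partition of unity $(\psi_i)$. Then $|\partial_l\psi_i|=\mathcal O(n)$.

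Let $\widetilde I\xi:=\sum_i\psi_i\xi_i$. Its germ at any point depends on at most $n+1$ table entries, whose indices are determined by the point. Fix $\theta$, depending only on the parameters, so small that $|\widetilde I\xi-I\xi|\le1/2$ under (8). Define

$$F(x):=4\varepsilon\delta\,\widetilde I\xi(z),\qquad z:=(x_1,\dots,x_n)/\delta,\qquad\mathcal X:=\delta Q\times[0,\delta]^{p-n}.$$

Under (8), entries on a common unit cube differ by $\mathcal O(n(T+Ak))$. Since $\sum_i\nabla\psi_i=0$,

$$\|\nabla F\|=\mathcal O\big(\varepsilon n^{7/2}(T+Ak)\big)=o(L).$$

Also $|F|=\mathcal O(\varepsilon\delta(W_J+Ak))=o(\Delta)$, because $\Delta=4\varepsilon\delta\Theta$. Thus the instance is admissible under (8).

**Step 2: stationarity requires the last key.** In the coordinates $z$, smoothing adds a vector $w$ consisting of the first $n$ coordinates of a uniform point in $B(0,4\sqrt p)\subset\mathbb R^p$. Its density is at most

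$$(4\sqrt p)^{-n}\,\omega_{p-n}/\omega_p\le8^{-n}.$$

For $0\le s\le1$, the cap of the unit ball at height $s$ lies in a ball of radius $\sqrt{1-s^2}$. Its relative volume is therefore at most $e^{-ps^2/2}$. For large $N$, this gives

$$\mathbb P(\|w\|_\infty>k-1)\le2ne^{-(k-1)^2/32}\le4^{-n}.\tag{9}$$

Let $z\in Q$ have root alignment $a(z)\le0.9$, and let $e$ be its descent move. Lemma 3, the edge formula for $\partial_lI$, and (9) give

$$\mathbb E_w\,\partial_eIZ(z+w)\le-1+o(1).\tag{10}$$

Next consider the noise. For $z\in Q$, write $\mathbb E_w\,\partial_lI(A\zeta)(z+w)=A\sum_{i\in\mathcal V}\beta_i\zeta_i$. The edge formula gives $\sum_i|\beta_i|\le2$ and

$$|\beta_i|\le\mathbb P(\|z+w-i\|_\infty\le1)+\mathbb P(\|w\|_\infty>k-1)\le2\cdot4^{-n}.$$

This centered Gaussian has variance at most $4A^24^{-n}\le1/N$. Its absolute value exceeds $1/8$ with probability at most $2e^{-N/128}$. Under (8), it is $N$-Lipschitz in $z$ by (5). Take a union bound over $l$ and a $1/(8N)$-net of $Q$ of size $\exp(\mathcal O(k^2))$. With probability $1-o(1)$, its absolute value is at most $1/4$ for all $l$ and all $z\in Q$. Call the instance *good* if this event and (8) hold.

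By Proposition 1(ii), replacing $I$ with $\widetilde I$ changes the smoothed derivative by at most $1/8$. Together with (10), this gives $\partial_eF^\varrho(x)\le-2\varepsilon$ on a good instance. Since $\mathcal X$ is a box containing $x+\delta e$,

$$\|\mathcal G_{\eta,\varrho}(x)\|\ge\min\{2\varepsilon,\delta/\eta\}=2\varepsilon\qquad\text{whenever }a(z)\le0.9.\tag{11}$$

**Step 3: finding the last key is expensive.** Simulate each probe by reading at most $n+1$ entries of the table. Append one read at the lattice point nearest the output. If the output has alignment above $0.9$, this read opens the root.

Put $m_0:=\lfloor(A/(10W_0))^2\rfloor$. Suppose the total number of reads is at most $R:=m_0T^J/10\le N^{b+3}$.

For a leaf $v$, let $E_v$ be the event that some read opens a node $v'\ge v$, and that $v$ is active at no more than $m_0$ reads before the first such read. Compare the true experiment with a reference experiment whose table is $Z^{<v}(i)+A\zeta_i$.

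In the reference experiment, the reads are independent of the keys of all nodes $v'\ge v$. By Hoeffding's inequality, a fixed point of $Q^+$ opens a given node with probability at most $e^{-k/128}$. Hence

$$\mathbb P_{\rm ref}(E_v)\le2RT^Je^{-k/128}\le2/N.$$

Now condition on all keys and on the algorithm's randomness. Stop either experiment just before answering the first read that opens a node $v'\ge v$ or is the $(m_0+1)$-st read with $v$ active. The stopped transcript determines $E_v$.

By Lemma 4, a fresh answered read has the same Gaussian law in both experiments unless $v$ is active. In that case, the means differ by at most $2W_0$. Repeated reads add no information. By the chain rule, the relative entropy between the stopped transcripts is at most

$$m_0\frac{(2W_0)^2}{2A^2}\le\frac1{50}.$$

Pinsker's inequality and averaging give $\mathbb P(E_v)\le1/10+2/N$.

At most one leaf is active at each read. Thus at most $R/m_0=T^J/10$ leaves are active at more than $m_0$ reads. The root is last in the order. So if any read opens the root, $E_v$ occurs for at least nine tenths of the leaves. Taking expectations gives, for large $N$,

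$$\mathbb P(\text{the root is opened})\le\tfrac{10}9\big(\tfrac1{10}+\tfrac2N\big)\le\tfrac18.$$

**Step 4: conclusion.** With probability at least $3/4$, the instance is good and the output has alignment at most $0.9$. Hence, on some fixed good instance, (11) holds at the output with probability at least $3/4$. The argument covers every probe budget up to

$$\frac{R-1}{n+1}=\Omega\Big(\frac{N^2}{k^{14}}\cdot\frac\Theta{k^3}\cdot\frac1k\Big)=\Omega\Big(\frac{\mathsf N_1}{\log^{18}N}\Big),$$

where we used $\mathsf N_1=N^2(1+\Theta)$. □

**Remark 1** (Free evaluation of returned branches). For $i\in\mathcal V$, let $\bar\psi_i$ be the sum of the $\psi_{i'}$ whose index $i'$ projects to $i$. Choose a constant $B$ exceeding $1+\max|\xi_i|$ on all good instances. Use one binary variable for each $i\in\mathcal V$, keep $g\equiv0$, and set

$$f(x,y):=4\varepsilon\delta\sum_{i\in\mathcal V}y_i\min\{\xi_i-B,-1\}\,\bar\psi_i(z).$$

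This function is modular in $y$, and on good instances $p_\gamma$ equals $F$ minus a constant. The smallest minimizer at $z$ is $y_i=\mathbf 1\{\bar\psi_i(z)>0\}$. Its entire branch $f(\cdot,y)$ is determined by the same $n+1$ reads that simulate the probe. Theorem 4 therefore still holds if each probe also reveals, on all of $\mathbb R^p$, the branches of the smallest minimizers of the two SFM problems.

### C.3 Proof of Proposition 3

Rescale so that $L=\varrho=1$. For $0<s\le1/2$, choose $n=\Omega_p(s^{1-p})$ unit vectors $u_i$ at mutual distances at least $3s$. Let $0\le\varphi\le1$ be smooth, supported in $B(0,1)$, and equal to $1$ on $B(0,1/2)$, with $\|\nabla\varphi\|\le3$. For independent uniform signs $\sigma_i$, put

$$F(x):=\frac{\|x\|^2}8+\frac s{32\sqrt p}\sum_i\sigma_i\,\varphi\Big(\frac{x-u_i}s\Big).$$

The bumps have disjoint supports, so $F$ is $1$-Lipschitz on $B(0,2)$ and each probe reveals at most one sign. Write $\nabla F^1(x)=x/4+\sum_i\sigma_i\beta_i(x)$. By Proposition 1(ii), the sum has norm at most $s/32$. For $\eta\le1$, the projection in (3) is therefore inactive, and $\mathcal G_{\eta,1}=\nabla F^1$ on $\mathcal X$.

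Suppose at most $n/2$ probes are made. Condition on the algorithm's randomness and on the signs of all probed bumps. This fixes the output $x$ and leaves at least $n/2$ signs independent and uniform.

- If $\|x\|\ge s/4$, then $\|\nabla F^1(x)\|\ge s/32$.
- If $\|x\|<s/4$, apply (6) to bump $i$. The factor $\varphi$ equals $1$ on the spherical cap $\|u-u_i\|\le s/4$, and $\langle u,u_i\rangle\ge1/2$ wherever it is nonzero. Hence $\|\beta_i(x)\|=\Omega_p(s^p)$. The unrevealed signs contribute variance $\Omega_p(ns^{2p})=\Omega_p(s^{p+1})$.

In both cases, the conditional second moment of $\nabla F^1(x)$ is $\Omega_p(s^{p+1})$. It exceeds $\varepsilon^2$ when $s$ is a sufficiently large multiple of $\varepsilon^{2/(p+1)}$. Thus more than $n/2=\Omega_p(\varepsilon^{-2(p-1)/(p+1)})$ probes are required. □
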